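\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mB}{\mathcal B}
\newcommand{\mK}{\mathcal K}
\newcommand{\mP}{\mathcal P}
\newcommand{\mW}{\mathcal W}
\newcommand{\mL}{\mathcal L}
\newcommand{\bw}{\mathsf s}

\begin{document}

\title{Minimax Exponents for Autoregressive Generative Models\\ with Smooth Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider models that generate a bounded random vector one coordinate at a time along a known directed acyclic graph, given covariates with a density bounded away from zero and infinity. At node $v$, either the conditional distribution function or the conditional quantile function has smoothness $\beta_v\ge1$ in the $m_v$ parents. Up to logarithmic factors, the minimax rate in averaged Wasserstein-$1$ distance is $\max_v n^{-\beta_v/(2\beta_v+m_v-\theta_v)}$. The explicit correction $\theta_v\in[0,1]$ depends on the graph and on the smoothness of the earlier nodes. It is absent from the rate for estimating the Knothe--Rosenblatt map. The two notions of smoothness give the same exponent for a univariate response, but not in general. For inhomogeneous Markov chains of fixed length $k\ge3$ and $\beta\ge2$, they give $\beta/(2\beta+1/\beta)$ and $\beta/(2\beta+1-1/(k-1))$, respectively.
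\end{abstract}

\section{Introduction}

Many generative models build their output sequentially. Each coordinate is obtained by passing a fresh uniform variable through a quantile function that depends on the covariates and on some of the coordinates already produced. The resulting transport is the Knothe--Rosenblatt map. It underlies autoregressive quantile networks \cite{ODM} and triangular flows \cite{ISPH}, and it turns the training of a generator into a sequence of quantile regressions.

For a single response and $d$ covariates, Schmidt-Hieber and Zamolodtchikov \cite{SZ} proved that generation has the same minimax rate $n^{-\beta/(2\beta+d)}$ as nonparametric regression. They assume that the conditional cumulative distribution function (cdf) is $\beta$-smooth in the covariates, and they need no density for the response. They ask whether the Knothe--Rosenblatt map leads to optimal rates for multivariate responses, and under which assumptions on the generator. The natural guess is that the hardest of the successive regressions determines the rate.

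We show that this guess is correct for the map and in general wrong for the distribution that it generates. For bounded responses and smoothness at least one, we find the minimax exponent on every known graph. The difficulty of a generation step turns out to depend on the steps before it, and on whether these have a smooth cdf or a smooth quantile function.

Much of the existing multivariate theory assumes smooth densities, possibly on a manifold \cite{NWB,WM,TY}. Park, Moon and Kim \cite{PMK} dispense with densities, for smoothness at most one in the covariates and without sequential structure. For Lipschitz conditionals, upper bounds of regression type were obtained for Markov chains in \cite{BBBW} and for graphical models by Bartl and Eckstein \cite{BE}, who leave their sharpness open.

Section \ref{sec.setup} describes the model, the smoothness classes and the estimator. Section \ref{sec.rates} contains the upper and lower bounds, a closer comparison with earlier work, and explicit exponents for autoregressions. Section \ref{sec.conclusion} lists what remains open. Proofs are in the appendix.

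\medskip\noindent\textbf{Notation.} On Euclidean spaces, $\|\cdot\|$ is the maximum norm and $W_1$ is the associated Wasserstein-$1$ distance. For a Markov kernel $K$ we write $K(g|z)=\int g(y)K(dy|z)$. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le C(\log n)^Cb$, both for all large $n$. The constant $C$ and the threshold for $n$ depend only on the graph and the parameters of Assumption \ref{ass}. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Problem setup}\label{sec.setup}

We observe a sample $S_n$ of $n$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]^k$, where $d\ge0$ and $k\ge1$. Write $(V_1,\dots,V_{d+k})=(X,Y)$. The nodes $v\le d$ are covariates and the nodes $v>d$ are responses.

\subsection{Model and loss}

Every response $v$ has a known set of parents $\pa(v)\subseteq\{1,\dots,v-1\}$, of cardinality $m_v$. Given the earlier coordinates, $V_v$ has distribution $K_v(\cdot|V_{\pa(v)})$, with cdf $F_v$. The Knothe--Rosenblatt map $Y=G(U|X)$ is defined by the recursion
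\begin{equation}\label{eq.KR}
V_v=F_v^{-1}(U_v|V_{\pa(v)}),\qquad v=d+1,\dots,d+k,
\end{equation}
where the $U_v$ are uniform on $(0,1)$ and independent of each other and of $X$. The choice $\pa(v)=\{1,\dots,v-1\}$ imposes no conditional independence.

Let $\wh G$ be an estimated generator, not necessarily triangular, and let $\wh P_x$ be the law of $\wh G(U|x)$. We consider the losses
\[
\mW=\int W_1\big(\wh P_x,P_{Y|X=x}\big)\,P_X(dx),\qquad
\mL=\iint\big\|\wh G(u|x)-G(u|x)\big\|\,du\,P_X(dx).
\]
The first measures the quality of the generated distribution and the second the quality of the map. Always $\mW\le\mL$. For $k=1$ and monotone $\wh G$, both equal the loss of \cite{SZ}.

\subsection{Smoothness assumptions}

\begin{definition}[Smoothness classes]
Let $L>0$, $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$. Consider a kernel from $[0,1]^m$ to $[0,1]$ with cdf $F$. Below, derivatives are taken in $z$, and the bounds are required for all $z,z'$ and all multi-indices $a$ of order $\ell$.
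\begin{enumerate}
\item[$(i)$] The kernel is in $\mathcal D(L,\beta)$ if $F(y|\cdot)$ is $\ell$ times continuously differentiable for every $y$ (no requirement if $\ell=0$) and
\[
\int_0^1\big|\partial^aF(y|z)-\partial^aF(y|z')\big|\,dy\le L\|z-z'\|^{\beta-\ell}.
\]
\item[$(ii)$] The kernel is in $\mathcal Q(L,\beta)$ if, for every $\tau\in(0,1)$, the function $F^{-1}(\tau|\cdot)$ is $\ell$ times continuously differentiable and
\[
\big|\partial^aF^{-1}(\tau|z)-\partial^aF^{-1}(\tau|z')\big|\le L\|z-z'\|^{\beta-\ell}.
\]
\end{enumerate}
\end{definition}

Condition $(i)$ is the one introduced in \cite{SZ}. Condition $(ii)$ is the usual assumption of nonparametric quantile regression \cite{Ch}, imposed at all levels. Neither requires a density.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(i)$] For every response $v$, $K_v\in\mK_v$, where $\mK_v$ is a specified one of the classes $\mathcal D(L,\beta_v)$ and $\mathcal Q(L,\beta_v)$, with $\beta_v\ge1$.
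\item[$(ii)$] $P_X$ has a density $p$ with $\underline p\le p\le\overline p$, where $0<\underline p\le1\le\overline p<\infty$.
\end{enumerate}
\end{assumption}

Let $\mP$ be the set of distributions satisfying \eqref{eq.KR} and Assumption \ref{ass}. We call $v$ \emph{cdf-smooth} or \emph{quantile-smooth} according to its class, and put
\[
\gamma_v=\begin{cases}\beta_v&\text{if $v$ is cdf-smooth,}\\ 1&\text{if $v$ is quantile-smooth.}\end{cases}
\]

\subsection{A sequential estimator}\label{sec.estimator}

Each kernel is fitted in a loss that depends on the part of the generator fitted before it. Let $\mathcal F$ be the set of measurable functions on $[0,1]^v$ that are bounded by one and $1$-Lipschitz in the response coordinates. Put $\|\mu\|_*=\sup_{f\in\mathcal F}|\int f\,d\mu|$. By Kantorovich duality, $\|Q-Q'\|_*$ is the averaged Wasserstein distance whenever $Q$ and $Q'$ have the same covariate marginal.

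Fix a finite $1/n$-net $\mathcal N_v\subset\mK_v$ for the distance $\sup_zW_1$. It exists by Lemma \ref{lem.reg} below and the Arzel\`a--Ascoli theorem. A \emph{rule} is a continuous map $\varrho$ from $[0,1]^n$ to the probability vectors on $\mathcal N_v$. For a law $Q$ on $[0,1]^{v-1}$ and parent values $z^n=(z_1,\dots,z_n)$, define
\begin{equation}\label{eq.r}
r_v(Q,z^n)=\inf_\varrho\ \sup_{K\in\mK_v}\ \E\|Q\otimes(K-K')\|_*,
\end{equation}
where $T_i\sim K(\cdot|z_i)$ are independent and $K'$ is drawn from $\varrho(T_1,\dots,T_n)$.

Suppose that $\wh K_u$ has been constructed for $d<u<v$. Let $\wh Q_{v-1}$ be the law that these kernels generate from uniform covariates. Let $Z_i$ and $T_i$ be the values of $V_{\pa(v)}$ and $V_v$ in the $i$-th observation. From a fixed dense sequence of rules, take the first that attains $r_v(\wh Q_{v-1},Z^n)$ up to $1/n$, and apply it to $T_1,\dots,T_n$ to obtain $\wh K_v$. This choice is measurable, because $\wh Q_{v-1}$ takes finitely many values and the supremum in \eqref{eq.r} is lower semicontinuous in $z^n$. Finally, $\wh G$ is the map \eqref{eq.KR} built from the $\wh K_v$.

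\section{Rates of convergence}\label{sec.rates}

The rates involve the following quantity.

\begin{definition}[Dimension correction]\label{def.theta}
A \emph{profile} for the response $v$ is a vector $t\in[0,1]^{v-1}$ with $t_u=1$ for all $u\in\pa(v)$. Put $t_u^-=\min\{t_{u'}:u'\in\pa(u)\}$, with $\min\emptyset=1$, and
\[
C_v(\theta,t)=\sum_{u\le d}t_u+\sum_{d<u<v}\min\big\{t_u,\ \theta+(t_u-\gamma_ut_u^-)_+\big\}.
\]
Then $\theta_v$ is the smallest $\theta\ge0$ such that $C_v(\theta,t)\ge m_v$ for all profiles $t$.
\end{definition}

Since $C_v(1,t)=\sum_ut_u$, we have $0\le\theta_v\le\min(1,m_v)$. Set
\[
\eps_n=\max_{v>d}\ n^{-\beta_v/(2\beta_v+m_v-\theta_v)}.
\]

An informal reading is as follows. Regression with bandwidth $h$ makes independent errors in $h^{-m_v}$ cells. In $\mW$ these errors cancel, unless different cells correspond to pasts that are far apart. An unfavourable model therefore writes the leading digits of early coordinates into later digits of the parents of $v$. A quantile-smooth node can copy the $j$-th digit of a parent to position $j$. A cdf-smooth node $u$ can only copy it to position $\beta_uj$ or later. The condition in Definition \ref{def.theta} says that pasts at mutual distance $h^\theta$ suffice to fill all the cells.

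\subsection{Upper bound}

\begin{theorem}\label{th.upper}
Under Assumption \ref{ass}, the estimator of Section \ref{sec.estimator} satisfies
\[
\sup_{\mP}\E[\mW]\lessapprox\eps_n.
\]
\end{theorem}

The proof reduces to the following bound, in which the law of the past may be used to build the rule.

\begin{proposition}\label{prop.oracle}
Let $v$ be a response and let $P_{v-1}$ be the law of $(V_1,\dots,V_{v-1})$. Then $\sup_\mP\E\, r_v(P_{v-1},Z^n)\lessapprox\eps_n$.
\end{proposition}

For $k=1$ we have $\theta_v=0$, and Theorem \ref{th.upper} returns the rate of \cite{SZ} for bounded responses, up to logarithms. The closest multivariate result is \cite[Theorem 1.3]{BE}. It allows vector-valued nodes and assumes Wasserstein-Lipschitz kernels, no covariates and fully connected parent sets. For scalar nodes it gives the rate $n^{-1/(2+\max_vm_v)}$. Without covariates, the profile $t\equiv1$ shows that $\theta_v\ge m_v/(v-1)$. Theorem \ref{th.upper} is therefore polynomially faster on every graph with an edge. Our main concern is smoothness greater than one, where $\theta_v$ starts to depend on the smoothness of other nodes.

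The central step of the proof, Lemma \ref{lem.bandwidth}, assigns a random bandwidth to each past. It bounds what the past can reveal about the cell of the parents, measured by the maximal leakage of \cite{IWK}. Several other ingredients are borrowed. Local polynomials are used as in \cite{SZ}, with a leave-one-out argument in the style of \cite{FW} because the parents need not have a density. The stochastic error is treated by chaining and Fourier series, compare \cite{BL}. For quantile-smooth nodes we add a minimum distance criterion that goes back to \cite{Ya}; see \cite{SAL} for its use with Wasserstein losses.

\subsection{Lower bound}

The least favourable pasts are provided by a random coding argument, similar in spirit to those for relay networks \cite{ADT}. A number is called dyadic if it equals $2^{-j}$ for an integer $j\ge0$.

\begin{proposition}\label{prop.past}
Let $v$ be a response, let $h\in[1/n,1/2]$ and $\eta\asymp h^{\theta_v}$ be dyadic, and let $X$ be uniform. There are kernels $K_u\in\mK_u$ for $d<u<v$, a vector $V=(V_1,\dots,V_{v-1})$ generated by them, and a vector $V^*$ with the same covariates, such that
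\begin{enumerate}
\item[$(i)$] $\PP(V\ne V^*)\lesssim1/\log n$;
\item[$(ii)$] given $X$, the vector $V^*$ takes finitely many values, at mutual distance at least $\eta/2$;
\item[$(iii)$] two independent copies of $V^*_{\pa(v)}$ are within distance $h$ with probability $\lessapprox h^{m_v}$.
\end{enumerate}
\end{proposition}

Perturbing $K_v$ on top of such a past gives a bound that matches Theorem \ref{th.upper}.

\begin{theorem}\label{th.lower}
Under Assumption \ref{ass},
\[
\eps_n\lessapprox\inf_{\wh G}\sup_\mP\E[\mW],
\]
where the infimum is over all estimators, possibly randomised.
\end{theorem}

For the map itself, the same proofs give the rate of the hardest regression.

\begin{theorem}\label{th.map}
Let $\eps_n'=\max_{v>d}n^{-\beta_v/(2\beta_v+m_v)}$. Under Assumption \ref{ass},
\[
\eps_n'\lessapprox\inf_{\wh G}\sup_\mP\E[\mL]\lessapprox\eps_n'.
\]
\end{theorem}

Thus a Knothe--Rosenblatt generator always attains the optimal exponent for $\mW$. The exponents for $\mW$ and $\mL$ agree if and only if $\theta_v=0$ at some node attaining the maximum in $\eps_n'$. For autoregressions the formulas become explicit.

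\begin{corollary}\label{cor}
Work under Assumption \ref{ass}, with $\beta_v=\beta$ for all $v$, and let $1\le q\le k-1$. Let the parents of each response be all covariates and the $q$ preceding responses, as far as these exist. Up to logarithmic factors, the minimax rate is $n^{-\beta/(2\beta+D)}$, with $D$ as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Loss & Responses & Further conditions & $D$\\ \hline
$\mL$ & of either type & none & $d+q$\\
$\mW$ & all quantile-smooth & none & $d+q-q/(k-1)$\\
$\mW$ & all cdf-smooth & $\beta\ge2$, $k\ge2q+1$ & $d+q-1+1/\beta$\\
$\mW$ & of either type & $q=k-1$ & $d+k-2$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

With smooth quantile functions and fixed $q$, the advantage over regression fades as the sequence gets longer. With smooth cdfs and $\beta\ge2$, it persists for every length.

\section{Conclusion}\label{sec.conclusion}

For bounded responses, a known graph and smoothness at least one, we have determined the minimax exponents of sequential generative modelling. In this range this answers the question of \cite{SZ}. Our bounds leave a logarithmic gap, and the constants are not uniform in $k$. The estimator uses the smoothness indices and is not designed to be computed efficiently. Smoothness below one is not covered. There, later nodes can magnify small errors, so the descendants of a node should also enter its exponent.

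\appendix
\section{Proofs}

\noindent\textbf{Additional notation.} For dyadic $s$, let $\mB_s$ be the partition of the unit cube into dyadic cubes of side $s$. The dimension will be clear from the context, and a cube of dimension zero is a point. For a function $H$ on $B\in\mB_s$, let $H_B(z)=\sum_a\lambda_a(z)H(z_a)$ be its Lagrange interpolant of degree $\ell$ in each variable, on a regular grid of interior points $z_a$. Then $\sum_a\lambda_a=1$ and $\sum_a|\lambda_a|\lesssim1$ on $B$.

Functions on $[0,1]$ are extended evenly with period two and expanded in the functions $\cos(\pi l\,\cdot)$. Let $A_N$ be the de la Vall\'ee Poussin operator. We use the following facts \cite{DL}. The operator $A_N$ is a convolution with a kernel of $L^1$-norm at most $3$. It multiplies the cosine coefficients by numbers in $[0,1]$ that vanish for $l\ge2N$. It satisfies $\|g-A_Ng\|_\infty\lesssim1/N$ for $1$-Lipschitz $g$. Moreover, a trigonometric polynomial of degree $N$ satisfies Bernstein's inequality $\|g'\|_\infty\le\pi N\|g\|_\infty$.

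\subsection{Proof of the upper bound}

\begin{lemma}\label{lem.reg}
Let $K\in\mK_u$. If $u$ is cdf-smooth, let $H(z)=F(\cdot|z)$, with the norm of $L^1[0,1]$. Otherwise let $H(z)=F^{-1}(\cdot|z)$, with the supremum norm. Then $\|H(z)-H(z')\|\lesssim\|z-z'\|$, and $\|H(z)-H_B(z)\|\lesssim s^{\beta_u}$ for $z\in B\in\mB_s$. In particular, $W_1(K(\cdot|z),K(\cdot|z'))\lesssim\|z-z'\|$.
\end{lemma}

\begin{proof}
Apply Taylor's formula with integral remainder for each fixed $y$, respectively $\tau$. It shows that $H(z)$ differs from the Taylor polynomial of degree $\ell$ at $z'$ by $\lesssim\|z-z'\|^{\beta_u}$ in norm. Interpolation reproduces this polynomial, which gives the second claim. As $\|H\|\le1$, the Taylor polynomial is bounded on the unit cube, and hence so are its coefficients. Together with $\beta_u\ge1$, this gives the first claim.
\end{proof}

The next lemma is where the two classes differ.

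\begin{lemma}\label{lem.node}
Let $K\in\mK_u$, let $\delta'$ be dyadic, and let $T\sim K(\cdot|z)$ under $\PP_z$. One can draw a label $J\in\{0,1,\dots\}$, from a law depending on $(T,z)$, such that for all $j$, all dyadic $\delta$ and all $B\in\mB_{2^{-j}\delta'}$,
\[
\sup_z\PP_z(J=j)\lesssim2^{-j\beta_u},\qquad
\sum_{I\in\mB_\delta}\ \sup_{z\in B}\PP_z(T\in I,J=j)\lesssim2^{-j\beta_u}\Big(1+\frac{(\delta')^{\gamma_u}}{\delta}\Big).
\]
\end{lemma}

\begin{proof}
If $u$ is quantile-smooth, put $J=0$ and fix $z_0\in B$. By Lemma \ref{lem.reg}, for $z\in B$ the probability $K(I|z)$ is at most the $K(\cdot|z_0)$-measure of the $C\delta'$-neighbourhood of $I$. A point lies in $\lesssim1+\delta'/\delta$ of these neighbourhoods.

If $u$ is cdf-smooth, take a regular grid in $[0,1]$ of mesh $\rho\asymp(\delta')^{\beta_u}$, with piecewise linear hat functions $\phi_i$. Round $T$ to the grid point $i$ with probability $\phi_i(T)$. The result $\bar T$ satisfies $|\bar T-T|\le\rho$ and has probabilities $\pi(i|z)=K(\phi_i|z)$. Let $\pi_j$ be the interpolant of $\pi$ on the cubes of $\mB_{2^{-j}\delta'}$, and let $\pi_{-1}=0$. Every function $\sum_i\pm\phi_i$ is $2/\rho$-Lipschitz, so Lemma \ref{lem.reg} gives
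\[
\sum_i|\pi(i|z)-\pi_j(i|z)|\lesssim(2^{-j}\delta')^{\beta_u}/\rho\lesssim2^{-j\beta_u}.
\]
Let $b_j(i|z)$ be the supremum of $|\pi_j-\pi_{j-1}|(i|\cdot)$ over the cube of $\mB_{2^{-j}\delta'}$ containing $z$. On this cube $\pi_j-\pi_{j-1}$ equals its own interpolant. Hence $b_j(i|z)\lesssim\sum_a|\pi_j-\pi_{j-1}|(i|z_a)$ and $\sum_ib_j(i|z)\lesssim2^{-j\beta_u}$. Also $\pi\le\sum_jb_j$.

Given $\bar T=i$, draw $J=j$ with probability proportional to $b_j(i|z)$. Then $\PP_z(\bar T=i,J=j)\le b_j(i|z)$, and this bound is constant on $B$. Both claims follow, since a grid point is within distance $\rho$ of $\lesssim1+\rho/\delta$ intervals $I$.
\end{proof}

Until the end of the proof of Proposition \ref{prop.oracle}, fix $v$ and a distribution in $\mP$. Drop the index from $m_v,\beta_v,\theta_v$ and $\eps_n$. Write $V=(V_1,\dots,V_{v-1})$ and $Z=V_{\pa(v)}$. Put
\[
\alpha=\max_{u>d}\frac{m_u-\theta_u}{\beta_u},\qquad\text{so that}\quad n\eps^2=\eps^{-\alpha}.
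\]
Let $h$ be the smallest dyadic number with $h^\beta\ge\eps$. A \emph{bandwidth} is a dyadic $s\ge h$. There are $\lesssim\log n$ of them. Since $m-\theta\le\alpha\beta$ and $\theta\le1\le\beta$, each satisfies
\begin{equation}\label{eq.scales}
s^{\theta-m}\le n\eps^2,\qquad s^{-m}\le n\eps.
\end{equation}

For a set $R$ of responses preceding $v$ and a profile $t$, let
\[
c(R,t)=\sum_{u<v,\,u\notin R}t_u+\sum_{u\in R}(t_u-\gamma_ut_u^-)_+,
\]
so that $C_v(\theta,t)=\min_R\{\theta|R|+c(R,t)\}$. Suppose $\theta>0$. For every $\theta'\in[0,\theta)$, some pair satisfies $\theta'|R|+c(R,t)<m$. Here $R\neq\emptyset$, because $c(\emptyset,t)\ge m$. By compactness we can therefore fix $R\ne\emptyset$ and $t$ with
\begin{equation}\label{eq.cut}
\theta|R|+c(R,t)\le m.
\end{equation}
Let $\omega$ consist of $X$ and of the variables $U_u$ with $d<u<v$ and $u\notin R$.

\begin{lemma}\label{lem.bandwidth}
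Let $\theta>0$. There is a random bandwidth $\bw$, defined jointly with $(\omega,V)$, such that for every bandwidth $s$,
\[
\PP(\bw=s)\lessapprox\eps s^{-\beta},\qquad
\sum_{B\in\mB_s}\mu_s(B)\lessapprox s^{\theta(|R|-1)}n\eps^2,
\]
where $\mu_s(B)=\sup_\omega\PP(Z\in B,\bw=s\,|\,\omega)$.
\end{lemma}

\begin{proof}
Fix $s$. Let $\delta_u$ and $\delta_u'$ be the largest dyadic numbers not exceeding $s^{t_u}$ and $s^{t_u^-}$. For $u\in R$, draw a label $J_u$ according to Lemma \ref{lem.node} with $\delta'=\delta_u'$, using independent randomisation. For $\mathbf j=(j_u)_{u\in R}$ put $\Lambda(\mathbf j)=\prod_{u\in R}2^{j_u\beta_u}$. Successive conditioning gives $\PP(\mathbf J=\mathbf j)\lesssim1/\Lambda(\mathbf j)$. Call $s$ \emph{good} if $\Lambda(\mathbf J)\le s^\beta/\eps$. At most $(1+\log_2x)^{|R|}$ vectors satisfy $\Lambda(\mathbf j)\le x$. Summing over dyadic ranges of $\Lambda$ yields
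\[
\PP(s\text{ is not good})\lessapprox\eps s^{-\beta}.
\]
Carry this out for every bandwidth. Let $\bw$ be the smallest good one, or $1$ if there is none. For $s>h$, the event $\bw=s$ implies that $s/2$ is not good. For $s=h$, we have $\eps s^{-\beta}\asymp1$. This proves the first claim.

The second claim is trivial for $s=1$. Let $s<1$ and fix $\mathbf j$. Partition $[0,1]^{v-1}$ into boxes $\prod_uI_u$, where $I_u$ is a dyadic interval of length
\[
\tilde\delta_u=\delta_u\prod_{u'\in R:\ u\in\pa(u')}2^{-j_{u'}}.
\]
A box determines the cube of $\mB_s$ containing $Z$, since $t=1$ on $\pa(v)$. For $u\in R$, it also determines the cube $B_u\in\mB_{2^{-j_u}\delta_u'}$ containing $V_{\pa(u)}$, and $B_u$ depends only on intervals preceding $I_u$. Given $\omega$, the coordinates in $R$ are still drawn successively from their kernels. Therefore, for every $\omega$,
\[
\PP\Big(V\in\prod_uI_u,\ \mathbf J=\mathbf j\,\Big|\,\omega\Big)\le\prod_{u\in R}\ \sup_{z\in B_u}\PP_z(V_u\in I_u,J_u=j_u).
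\]
Sum over $I_{v-1},I_{v-2},\dots,I_1$, in this order. A node $u\notin R$ contributes the factor $1/\tilde\delta_u$. By Lemma \ref{lem.node}, a node $u\in R$ contributes $\lesssim2^{-j_u\beta_u}(1+(\delta_u')^{\gamma_u}/\tilde\delta_u)$. Since $\prod_u\delta_u/\tilde\delta_u=\prod_{u\in R}2^{j_um_u}$, the total is
\[
\lesssim s^{-c(R,t)}\prod_{u\in R}2^{j_u(m_u-\beta_u)}\le s^{-c(R,t)}\Lambda(\mathbf j)^\alpha.
\]
The last step uses $m_u-\beta_u\le m_u-\theta_u\le\alpha\beta_u$. On $\{\bw=s\}$ the bandwidth $s$ is good, so only the $\lessapprox1$ vectors with $\Lambda(\mathbf j)\le s^\beta/\eps$ occur. Hence $\sum_B\mu_s(B)\lessapprox s^{\alpha\beta-c(R,t)}\eps^{-\alpha}$. By \eqref{eq.cut}, $\alpha\beta-c(R,t)\ge\theta(|R|-1)$.
\end{proof}

If $\theta=0$, we set $\bw=h$, and the first bound of Lemma \ref{lem.bandwidth} still holds.

Attach to each $Z_i$ a label $\bw_i$, drawn from the conditional law of $\bw$ given $Z=Z_i$. The labelled design $\mathsf D=(Z_i,\bw_i)_{i\le n}$ consists of independent copies of $(Z,\bw)$. From now on $(\omega,V,\bw)$ is independent of the sample, and $\E'$ denotes integration over it alone. The \emph{cell} of $(Z,\bw)$ is the pair $(s,B)$ with $\bw=s$ and $Z\in B\in\mB_s$.

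Let $\Pi$ be the space of polynomials of degree at most $\ell\lceil\log n\rceil$ in each variable. Its dimension is $M\lessapprox1$. Among the vectors $w\in\mathbb R^n$ that vanish outside the cell of $(Z,\bw)$ and satisfy $\sum_iw_i\varphi(Z_i)=\varphi(Z)$ for all $\varphi\in\Pi$, take the one of least Euclidean norm. If there is none, or if $\|w\|_2>1$, we speak of a \emph{failure} and set $w=0$.

\begin{lemma}\label{lem.weights}
Let $e$ be the event that $(Z,\bw)$ lies in a given cell. Then
\[
\PP(e,\text{failure})\le\frac{2M}n,\qquad\E\big[\ind_e\|w\|_2^2\big]\le\frac{2M}n,\qquad\E\big[\ind_e\|w\|_1\big]\le\sqrt{2M}\,\PP(e).
\]
\end{lemma}

\begin{proof}
Add $(Z,\bw)$ to the design, and let $n_e$ of the $n+1$ points lie in the cell. Consider the orthogonal projection of $\mathbb R^{n_e}$ onto the evaluation vectors of $\Pi$. Its diagonal entries sum to at most $M$. Let $\lambda$ be the entry of the added point, with $\lambda=0$ outside $e$. By exchangeability, $\E\lambda\le M/(n+1)$ and $\E[n_e\lambda]\le M\PP(e)$.

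Projecting onto the orthogonal complement shows that, on $e$, $1-\lambda=1/(1+\|w\|_2^2)$ for the least-norm solution, and $\lambda=1$ if there is no solution. So a failure implies $\lambda>1/2$, and otherwise $\|w\|_2^2\le2\lambda$. This gives the first two bounds. The third follows from $\ind_e\|w\|_1^2\le2n_e\lambda$ and the Cauchy--Schwarz inequality.
\end{proof}

Let $\mathcal T_N$ be the set of cosine polynomials of degree at most $4N$ that are bounded by $1/N$. They are $4\pi$-Lipschitz. Put $\|\mu\|_N=\sup_{g\in\mathcal T_N}\int g\,d\mu$.

\begin{lemma}\label{lem.quantile}
Let $v$ be quantile-smooth and let $s$ be a bandwidth.
\begin{enumerate}
\item[$(i)$] If $K\in\mK_v$ and $g=A_{1/s}g_0$ with $g_0$ $1$-Lipschitz, then on each $B\in\mB_s$ the function $K(g|\cdot)$ is within $Cs^\beta$ of an element of $\Pi$.
\item[$(ii)$] For every power of two $N\le n$ there is a set $\mathcal M_{s,N}\subset\mK_v$ with $\log|\mathcal M_{s,N}|\lessapprox Ns^{-m}$ that is a $Cs^\beta$-net of $\mK_v$ for the distance $\sup_z\|K(\cdot|z)-K'(\cdot|z)\|_N$.
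\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\lceil\log n\rceil$. For any constant $C$ and large $n$, $C^r/r!\le1/n\le s^\beta$. Fix $B$ and put $\mathbf y(\tau)=(F^{-1}(\tau|z_a))_a$. For $g$ with bounded Lipschitz constant and $z\in B$, Lemma \ref{lem.reg} gives
\begin{equation}\label{eq.curve}
K(g|z)=\int_0^1g\Big(\sum_a\lambda_a(z)\mathbf y_a(\tau)\Big)d\tau+O(s^\beta).
\end{equation}

$(i)$ For fixed $\tau$, the argument of $g$ varies by $\lesssim s$ over $B$. Also $\|g^{(r)}\|_\infty\le3(2\pi/s)^{r-1}$. Replace $g$ by its Taylor polynomial of degree $r-1$ at the value that the argument takes at the centre of $B$. The error is at most $C^r/r!$, and the resulting integral belongs to $\Pi$.

$(ii)$ The curve $\mathbf y$ is monotone in each coordinate, so it visits $\lesssim N$ cubes of $\mB_{1/N}$. Record these cubes. For each of them, say $I$ with centre $c_I$, record also the moments of degree less than $r$ of $N(\mathbf y(\tau)-c_I)$ over $\{\tau:\mathbf y(\tau)\in I\}$, rounded to multiples of $n^{-2}$. Do so for all $B$. The logarithm of the number of possible records is $\lessapprox Ns^{-m}$.

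For $g\in\mathcal T_N$, expand the integrand of \eqref{eq.curve} on $I$ in powers of $N(\mathbf y-c_I)$, up to degree $r-1$. By Bernstein's inequality the absolute values of the coefficients sum to $\lesssim1$, and the remainder is at most $C^r/r!$. Two kernels with the same record are thus at distance $\lesssim s^\beta+Nn^{-2}\lesssim s^\beta$. Keep one kernel for each record that occurs.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop.oracle}}]
For each value of $\mathsf D$ we construct a rule and bound its risk uniformly in $K$. Let $\bar N$ be the largest power of two not exceeding $n$. Put $N_s=\bar N$ if $v$ is cdf-smooth and $N_s=1/s$ otherwise. For $f\in\mathcal F$ let $g_f=A_{N_\bw}f(V,\cdot)$, and define
\[
\Gamma_0(K')=\sup_{f\in\mathcal F}\Big|\E'\Big[\sum_iw_ig_f(T_i)-K'(g_f|Z)\Big]\Big|.
\]
Let $\E_K$ denote expectation over independent $T_i\sim K(\cdot|Z_i)$, with $\mathsf D$ fixed. We first show that
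\begin{equation}\label{eq.gamma0}
\E\sup_{K\in\mK_v}\E_K\Gamma_0(K)\lessapprox\eps.
\end{equation}

\noindent\textbf{Bias.} On the cell of $(Z,\bw)$, the function $K(g_f|\cdot)$ is within $C\bw^\beta$ of an element of $\Pi$. This follows from Lemma \ref{lem.reg} if $v$ is cdf-smooth and from Lemma \ref{lem.quantile}$(i)$ otherwise. Hence, for all $f$ and $K$,
\[
\Big|\sum_iw_iK(g_f|Z_i)-K(g_f|Z)\Big|\lesssim\bw^\beta(1+\|w\|_1)+\ind(\text{failure}).
\]
By Lemma \ref{lem.weights}, the right-hand side has expectation $\lessapprox\sum_s(s^\beta\PP(\bw=s)+s^{-m}/n)$. This is $\lessapprox\eps$ by Lemma \ref{lem.bandwidth} and \eqref{eq.scales}.

\medskip\noindent\textbf{Stochastic error.} Put $\xi_i(g)=g(T_i)-K(g|Z_i)$. It suffices to bound, for each bandwidth $s$,
\begin{equation}\label{eq.noise}
\sup_{f\in\mathcal F}\Big|\E'\Big[\ind(\bw=s)\sum_iw_i\,\xi_i\big(A_{N_s}f(V,\cdot)\big)\Big]\Big|.
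\end{equation}
For $b\in\mathbb R^n$ let $\Xi(b)^2=\sum_{l=1}^{2n}l^{-1}\big(\sum_ib_i\xi_i(\cos(\pi l\,\cdot))\big)^2$. The cosine coefficients of a $2$-Lipschitz function $g$ satisfy $\sum_llg_l^2\lesssim\|g\|_2\|g'\|_2\lesssim\|g\|_\infty$. Since $\xi_i$ vanishes on constants,
\begin{equation}\label{eq.fourier}
\Big|\sum_ib_i\xi_i(A_{N_s}g)\Big|\lesssim\|g\|_\infty^{1/2}\,\Xi(b),\qquad\E_K\Xi(b)^2\lesssim\|b\|_2^2\log n.
\end{equation}
The second bound does not involve $K$. Below we apply it first and then average over $\mathsf D$ by Jensen's inequality.

If $\theta=0$, apply \eqref{eq.fourier} with $g=f(V,\cdot)$. By Lemma \ref{lem.weights} and \eqref{eq.scales}, the contribution of \eqref{eq.noise} is $\lessapprox(s^{-m}/n)^{1/2}\le\eps$.

Now let $\theta>0$. For $y\in[0,1]^R$, let $\Phi_\omega(y)\in[0,1]^{v-1}$ be obtained by setting the coordinates in $R$ equal to $y$ and computing the other responses from \eqref{eq.KR}. Thus $V=\Phi_\omega(V_R)$. Let $V^j=\Phi_\omega(c_I)$, where $c_I$ is the centre of the cube $I\in\mB_{2^{-j}}$ containing $V_R$. For $j\ge1$ and $I\in\mB_{2^{-j}}$, let $D_I=\|\Phi_\omega(c_I)-\Phi_\omega(c_{I'})\|$, where $I\subset I'\in\mB_{2^{1-j}}$. For $j=0$ let $D_I=1$. Then
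\begin{equation}\label{eq.increments}
\E'D_I\lesssim2^{-j},\qquad\E'\|V-V^j\|\lesssim2^{-j}.
\end{equation}
Both bounds follow by induction over the coordinates. Indeed, for a response $u\notin R$, the variable $U_u$ is independent of the earlier coordinates of the two vectors being compared, and $\int|F_u^{-1}(\tau|z)-F_u^{-1}(\tau|z')|d\tau\lesssim\|z-z'\|$ by Lemma \ref{lem.reg}.

Choose $j_*\ge0$ with $2^{-j_*}\asymp s^\theta$ and write
\[
f(V,\cdot)=f(V^0,\cdot)+\sum_{j=1}^{j_*}\big[f(V^j,\cdot)-f(V^{j-1},\cdot)\big]+\big[f(V,\cdot)-f(V^{j_*},\cdot)\big].
\]
All the vectors have the same covariates, and all the terms are $2$-Lipschitz. The last term is bounded by $\|V-V^{j_*}\|$. By \eqref{eq.fourier}, \eqref{eq.increments}, the Cauchy--Schwarz inequality and Lemma \ref{lem.weights}, it contributes $\lessapprox(s^{\theta-m}/n)^{1/2}\le\eps$.

The term of level $j$ depends only on $\omega$ and on the cube $I\in\mB_{2^{-j}}$ containing $V_R$, and it is bounded by $D_I$. Its contribution to \eqref{eq.noise} is therefore at most a constant times
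\[
\E'\sum_ID_I^{1/2}\,\Xi(w^I),\qquad\text{where }w^I=\E'\big[w\,\ind(V_R\in I,\bw=s)\,\big|\,\omega\big].
\]
If $Z_i\in B\in\mB_s$, then $w_i\ind(\bw=s)$ vanishes unless $Z\in B$. Hence
\[
\sum_I(w_i^I)^2\le\big(\E'[|w_i|\ind(\bw=s)|\omega]\big)^2\le\mu_s(B)\,\E'[w_i^2\ind(\bw=s)|\omega].
\]
Summing over $i$ and using Lemma \ref{lem.weights} gives $\E\sum_I\|w^I\|_2^2\le(2M/n)\sum_B\mu_s(B)$. Moreover $\sum_I\E'D_I\lesssim2^{j(|R|-1)}\lesssim s^{-\theta(|R|-1)}$, because $R\ne\emptyset$. By the Cauchy--Schwarz inequality and Lemma \ref{lem.bandwidth}, level $j$ contributes
\[
\lessapprox\Big(s^{-\theta(|R|-1)}\,\frac1n\sum_B\mu_s(B)\Big)^{1/2}\lessapprox\eps.
\]
There are $\lesssim\log n$ levels, so \eqref{eq.gamma0} follows.

\medskip\noindent\textbf{High frequencies.} This step concerns the powers of two $N$ with $N_s\le N<\bar N$. It is void if $v$ is cdf-smooth. Let
\[
d_{s,N}(K,K')=\E'\big[\ind(\bw=s)\|K(\cdot|Z)-K'(\cdot|Z)\|_N\big],
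\]
and let $\wh d_{s,N}$ be the corresponding average over $\mathsf D$. For each pair $(K^1,K^2)$ in $\mathcal M_{s,N}$, choose $g_i\in\mathcal T_N$ attaining $\|K^1(\cdot|Z_i)-K^2(\cdot|Z_i)\|_N$. With maxima over these pairs, define
\begin{align*}
\Gamma_{s,N}(K')&=\max\Big|\frac1n\sum_{i:\,\bw_i=s}\big(g_i(T_i)-K'(g_i|Z_i)\big)\Big|,\\
\Delta_{s,N}&=\max\big|d_{s,N}-\wh d_{s,N}\big|(K^1,K^2)+s^\beta\Big(\PP(\bw=s)+\frac1n\#\{i:\bw_i=s\}\Big).
\end{align*}
Given $K,K'\in\mK_v$, let $K^1,K^2$ be their approximations in the net. Since $\wh d_{s,N}(K^1,K^2)=n^{-1}\sum_{i:\bw_i=s}(K^1-K^2)(g_i|Z_i)$, the triangle inequality gives
\[
d_{s,N}(K,K')\lesssim\Gamma_{s,N}(K)+\Gamma_{s,N}(K')+\Delta_{s,N}.
\]
The maxima in $\Gamma_{s,N}(K)$ and $\Delta_{s,N}$ are over averages of independent centred variables bounded by $2/N$. Hoeffding's inequality and Lemma \ref{lem.quantile}$(ii)$ bound their expectations by
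\[
\frac CN\Big(\frac{\log(2|\mathcal M_{s,N}|)}n\Big)^{1/2}\lessapprox\Big(\frac{s^{1-m}}n\Big)^{1/2}\le\eps.
\]
Thus $\sup_K\E_K\Gamma_{s,N}(K)\lessapprox\eps$ and, by Lemma \ref{lem.bandwidth}, $\E\Delta_{s,N}\lessapprox\eps$.

\medskip\noindent\textbf{The rule.} Let $\Gamma=\Gamma_0+\sum_{s,N}\Gamma_{s,N}$ and $\Delta=\sum_{s,N}\Delta_{s,N}$. For $1$-Lipschitz $g$,
\[
g=A_{N_s}g+\sum_{N_s\le N<\bar N}(A_{2N}-A_N)g+O(1/n),
\]
and $(A_{2N}-A_N)g\in C\mathcal T_N$. Consequently, for all $K,K'\in\mK_v$,
\[
\|P_{v-1}\otimes(K-K')\|_*\lesssim\Gamma(K)+\Gamma(K')+\Delta+1/n.
\]
Draw $K'\in\mathcal N_v$ with probability proportional to $(\min_{\mathcal N_v}\Gamma+1/n-\Gamma(K'))_+$. This is a rule, because $\Gamma$ is continuous in $T_1,\dots,T_n$. As $\Gamma$ is $C\log^2n$-Lipschitz for $\sup_zW_1$, we have $\Gamma(K')\le\Gamma(K)+C\log^2n/n$. Therefore
\[
r_v(P_{v-1},Z^n)\lesssim\sup_K\E_K\Gamma(K)+\Delta+\log^2n/n.
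\]
Taking the expectation over $\mathsf D$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.upper}}]
Let $Q_v$ be the law of the first $v$ coordinates under the true kernels and uniform covariates. Put $e_v=\|\wh Q_v-Q_v\|_*$. Then $e_d=0$ and $\mW\le\overline p\,e_{d+k}$. By Lemma \ref{lem.reg}, $\|(\wh Q_{v-1}-Q_{v-1})\otimes K\|_*\lesssim e_{v-1}$ for every $K\in\mK_v$. Hence
\[
e_v\le Ce_{v-1}+\|\wh Q_{v-1}\otimes(K_v-\wh K_v)\|_*.
\]
Multiplication by $\underline p/p(x)$ preserves $\mathcal F$. So for all $K,K'\in\mK_v$,
\[
\|\wh Q_{v-1}\otimes(K-K')\|_*\le Ce_{v-1}+\underline p^{-1}\|P_{v-1}\otimes(K-K')\|_*,
\]
and thus $r_v(\wh Q_{v-1},Z^n)\le Ce_{v-1}+\underline p^{-1}r_v(P_{v-1},Z^n)$. Condition on the first $v-1$ coordinates of all observations and on $\wh Q_{v-1}$. The $T_i$ are then independent with laws $K_v(\cdot|Z_i)$. The definition of $\wh K_v$ gives
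\[
\E e_v\le C\,\E e_{v-1}+\underline p^{-1}\,\E\,r_v(P_{v-1},Z^n)+1/n.
\]
Proposition \ref{prop.oracle} and induction over $v$ finish the proof.
\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[\textbf{Proof of Proposition \ref{prop.past}}]
Let $\zeta_u$ be independent and uniform on $\eta\mathbb Z\cap[0,1)$. Starting from $X$, define
\[
V_u^*=\tfrac12\zeta_u+\phi_u(V^*_{\pa(u)}),\qquad d<u<v,
\]
with functions $\phi_u$ taking values in $[0,1/2]$. For fixed $X$, two different vectors $\zeta$ lead to values of $V^*$ that differ by at least $\eta/2$ at the first node where the $\zeta$'s differ. This is $(ii)$.

We draw the $\phi_u$ independently at random. If $u$ has no parents, $\phi_u=0$. If $u$ is quantile-smooth, $\phi_u$ is linear, with independent coefficients uniform on $[0,\min(L,1/2)/m_u]$. If $u$ is cdf-smooth,
\[
\phi_u(z)=\kappa\sum_{j\ge0:\ 2^{-j}\ge h}2^{-j\beta_u}g_j(z),\qquad\kappa=(\log n)^{-2\beta_u-2}.
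\]
Here the $g_j$ are independent. Each is constant on the cubes of a uniformly shifted grid of side $2^{-j}$ in $\mathbb R^{m_u}$, with independent values uniform on $[0,1]$.

\medskip\noindent\textbf{The kernels.} In the first two cases, let $K_u(\cdot|z)$ be the law of $\zeta_u/2+\phi_u(z)$. This kernel belongs to $\mK_u$. In the third case, put $\rho=(\log n)^{-2}$ and let $K_u(\cdot|z)$ be the law of
\[
\tfrac12\zeta_u+\kappa\sum_j2^{-j\beta_u}g_j(z+\rho2^{-j}N_j),
\]
where the $N_j$ are independent with a fixed smooth density supported in $[-1,1]^{m_u}$. Let $F^j$ be the cdf obtained by stopping the sum at $j$. Then $F^{-1}$, which here denotes the cdf for the empty sum, does not depend on $z$. Writing $\varphi_i$ for the density of $\rho2^{-i}N_i$,
\[
(F^j-F^{j-1})(y|z)=\int\Psi(y,z_0,\dots,z_j)\prod_{i\le j}\varphi_i(z_i-z)\,dz_0\cdots dz_j,
\]
where $|\Psi|\le1$ and $\int|\Psi|\,dy\le\kappa2^{-j\beta_u}$. This function is smooth in $z$. By Leibniz's rule, its derivatives of order $r\le\lceil\beta_u\rceil$ have $L^1(dy)$-norm
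\[
\lesssim\kappa2^{-j\beta_u}\Big(\sum_{i\le j}2^i/\rho\Big)^r\lesssim\kappa2^{-j\beta_u}(2^j/\rho)^r.
\]
The bounds for the two highest orders give a H\"older constant $\lesssim\kappa\rho^{-\beta_u}$. The sum over $j$ is $\lesssim1/\log n$, so $K_u\in\mK_u$ for large $n$.

Generate $V$ from these kernels, with the same $X$ and $\zeta$ as $V^*$. Then $V=V^*$ unless, for some cdf-smooth $u$ and some $j$, the point $V^*_{\pa(u)}$ is within $\rho2^{-j}$ of a face of the grid of $g_j$. The shift of this grid is independent of $V^*_{\pa(u)}$. Averaged over the $\phi_u$, therefore, $\PP(V\ne V^*)\lesssim\rho\log n=1/\log n$.

\medskip\noindent\textbf{Collisions.} Let $V^*$ and $V^{**}$ be built from the same functions $\phi_u$ and from independent copies of $(X,\zeta)$. Define $t_u\in[0,1]$ by letting $h^{t_u}$ be the smallest dyadic number that is at least $\max(h,|V_u^*-V_u^{**}|)$. The vector $t$ takes $\lessapprox1$ values. If the parents of $v$ are within distance $h$, then $t$ is a profile.

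Fix a response $u$ and condition on the earlier coordinates of both vectors. Let $z,z'$ be the two parent values and let $\delta\ge h$. The variable $\zeta_u-\zeta_u'$ lives on $\eta\mathbb Z$ and has atoms of mass at most $\eta$. So the conditional probability that $|V_u^*-V_u^{**}|\le\delta$ is at most
\begin{equation}\label{eq.count}
\eta\,\E\,\#\big\{l\in\mathbb Z:|l\eta/2+\phi_u(z)-\phi_u(z')|\le\delta\big\}.
\end{equation}
This is always $\lesssim\delta+\eta$.

If $t_u^-<1$, then $\|z-z'\|>h^{t_u^-}/2\ge h$. In that case $\phi_u(z)-\phi_u(z')$ has an independent summand that is uniform on an interval of length $\lambda$, where $h^{\gamma_ut_u^-}\lessapprox\lambda$. For linear $\phi_u$, use the coordinate in which $z$ and $z'$ differ most. Otherwise use the value $g_j(z)$ for the largest $2^{-j}\le\|z-z'\|$, since $z$ and $z'$ then lie in different cubes. If $\delta\le\lambda$, integrating over this summand bounds \eqref{eq.count} by $C\eta(\delta/\lambda)(1+\lambda/\eta)$. If $t_u^-=1$, then $\delta\ge h^{\gamma_ut_u^-}$. In all cases \eqref{eq.count} is
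\[
\lessapprox\delta+\eta\min\big(1,\delta h^{-\gamma_ut_u^-}\big).
\]
For $\delta=h^{t_u}$ this is of order $h^{\min\{t_u,\,\theta_v+(t_u-\gamma_ut_u^-)_+\}}$. For a covariate, the corresponding probability is $\lesssim h^{t_u}$. Multiplying over $u$, each profile occurs with probability $\lessapprox h^{C_v(\theta_v,t)}\le h^{m_v}$.

Thus $(i)$ and $(iii)$ hold on average over the $\phi_u$. By Markov's inequality, they hold simultaneously for some realisation, after multiplying both bounds by three.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th.lower}}]
Fix a response $v$ and drop its index from $m_v,\beta_v,\theta_v$. Take dyadic numbers $h\asymp n^{-1/(2\beta+m-\theta)}$ and $\eta\asymp h^\theta$. Use Proposition \ref{prop.past} for the coordinates before $v$, and set those after $v$ to zero. Write $Z=V_{\pa(v)}$ and $Z^*=V^*_{\pa(v)}$. Let $\nu\lessapprox h^m$ be the probability in part $(iii)$.

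\medskip\noindent\textbf{The hypotheses.} Let $0\le\chi\le1$ be smooth and supported in the open unit cube, with $\int\chi\ge3/4$. For a cube $B$ of side $h$, let $\chi_B$ be its rescaled copy and put $\pi_B=\E\chi_B(Z^*)$. By averaging over shifts, there is a grid of such cubes with $\sum_B\pi_B\ge3/4$.

Discard the cubes with $\PP(Z^*\in B)>4\nu$. Their $Z^*$-mass is at most $1/4$, because $\sum_B\PP(Z^*\in B)^2\le\nu$. Discard also those with $\PP(Z\in B,V\ne V^*)>\PP(Z^*\in B)$. Their $Z^*$-mass is $o(1)$. The remaining cubes satisfy
\[
\PP(Z\in B)\le8\nu,\qquad\sum_B\pi_B\ge1/4.
\]
Let $\psi\ge0$ be smooth, non-zero and supported in $(0,1/2)$. Let $a=h^\beta(\log n)^{-C_0}$ with $C_0\ge1$. For signs $\sigma_{B,l}$, indexed by the remaining cubes and by $0\le l<1/\eta$, define
\[
H_\sigma(y|z)=y+a\sum_{B,l}\sigma_{B,l}\,\chi_B(z)\,\psi(y/\eta-l).
\]
Since $\theta\le1\le\beta$, we have $a/\eta\to0$. So $H_\sigma(\cdot|z)$ is increasing and maps both halves of each interval $[l\eta,(l+1)\eta]$ onto themselves. Let $K_\sigma$ have cdf $H_\sigma$ if $v$ is cdf-smooth, and quantile function $H_\sigma$ otherwise. As $ah^{-\beta}\to0$, we have $K_\sigma\in\mK_v$ for large $n$. Let $P_\sigma\in\mP$ be the resulting law.

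In both cases $K_\sigma$ has density $1+O(a/\eta)$. Flipping $\sigma_{B,l}$ changes this density only on $B\times[l\eta,(l+1)\eta]$. The Kullback--Leibler divergence between the two laws of the sample is therefore $\lesssim n\nu a^2/\eta\lessapprox nh^{m-\theta}a^2$. Choose $C_0$ so that it is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Under uniform signs, every estimator thus gets each sign wrong with probability at least $1/4$, as in Assouad's lemma \cite{Ts}.

\medskip\noindent\textbf{Separation.} Let $b_l(y)=(\eta/2-|y-(l+1/2)\eta|)_+$. For $z\in B$,
\begin{equation}\label{eq.tent}
(K_\sigma-K_{\sigma'})(b_l|z)=\pm a\eta\,\chi_B(z)\,(\sigma_{B,l}-\sigma'_{B,l})\int\psi,
\end{equation}
with the minus sign for cdfs and the plus sign for quantile functions. For $\mathbf v\in[0,1]^{v-1}$ set
\[
f(\mathbf v,y)=\sum_{\mathbf v^*}\Big(1-\frac{4\|\mathbf v-\mathbf v^*\|}\eta\Big)_+\sum_l\frac{\sigma_{B,l}-\sigma'_{B,l}}2\,b_l(y).
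\]
Here $\mathbf v^*$ runs over the values of $V^*$ with the same covariates as $\mathbf v$, and $B$ is the cube containing $\mathbf v^*_{\pa(v)}$. Discarded cubes contribute nothing. By Proposition \ref{prop.past}$(ii)$ the supports of the summands have disjoint interiors, so $f/3\in\mathcal F$.

The variable $(K_\sigma-K_{\sigma'})(f(V,\cdot)|Z)$ is bounded by $Ca$. Replacing $V$ by $V^*$ therefore changes its mean by $O(a/\log n)$. By \eqref{eq.tent}, for a constant $c>0$,
\[
\|P_\sigma-P_{\sigma'}\|_*\ge c\,a\eta\sum_{B,l}\pi_B\ind(\sigma_{B,l}\ne\sigma'_{B,l})-Ca/\log n.
\]
Given an estimator, let $\wh\sigma$ minimise its loss $\mW$ among the hypotheses. Then $\|P_{\wh\sigma}-P_\sigma\|_*\le2\mW$. Averaging over $\sigma$ gives $\sup_\sigma\E[\mW]\ge ca/32-Ca/\log n$. Hence $h^\beta\lessapprox\sup_\mP\E[\mW]$, and it remains to maximise over $v$.
\end{proof}

\subsection{Proofs for the map and for autoregressions}

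\begin{proof}[\textbf{Proof of Theorem \ref{th.map}}]
For the upper bound, replace the loss in \eqref{eq.r} by $\int W_1(K(\cdot|z),K'(\cdot|z))\,dQ$. This amounts to requiring the test functions to be Lipschitz in their last variable only. Run the proof of Proposition \ref{prop.oracle} with all $\theta_u$ replaced by zero. That case uses no regularity of $f$ in the other variables, and it gives $\E\,r_v(P_{v-1},Z^n)\lessapprox\eps_n'$.

Let $e_v'\ge e_v$ be the loss $\mL$ of the first $v$ coordinates under uniform covariates. By Lemma \ref{lem.reg} and the quantile representation of $W_1$,
\[
e_v'\le Ce_{v-1}'+\int W_1\big(K_v(\cdot|z),\wh K_v(\cdot|z)\big)\,d\wh Q_{v-1}.
\]
For any two kernels in $\mK_v$ the integrand is Lipschitz in $z$. Replacing $\wh Q_{v-1}$ by $Q_{v-1}$ thus costs at most $Ce_{v-1}'$. The induction in the proof of Theorem \ref{th.upper} now applies to $e_v'$.

For the lower bound, let the coordinates before $v$ be independent and uniform, and those after $v$ zero. Use the kernels $K_\sigma$ with $\eta=1$, $h\asymp n^{-1/(2\beta_v+m_v)}$ and all cubes of $\mB_h$. Neighbouring hypotheses have divergence $\lesssim nh^{m_v}a^2=o(1)$. The $\mL$-distance between two of the maps equals $\E W_1(K_\sigma(\cdot|Z),K_{\sigma'}(\cdot|Z))$. By \eqref{eq.tent}, this is at least $cah^{m_v}$ times the number of differing signs. Conclude as for Theorem \ref{th.lower}.
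\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The first row is Theorem \ref{th.map}. For the others, $D=\max_v(m_v-\theta_v)$. Since $0\le\theta_v\le1$, it suffices to consider nodes with $m_v=d+q$. Such a node has $A$ earlier responses, with $q\le A\le k-1$. Index these by their lag $i=1,\dots,A$. A profile equals one at the covariates and at the lags $i\le q$. The covariates contribute $d$ to $C_v$. If $A=q$, the only profile is $t\equiv1$ and $\theta_v=1$. This gives the last row.

Suppose that all responses are quantile-smooth. Then $c(R,t)=\int_0^1c(R,\ind(t>x))\,dx$, so it suffices to check profiles with values in $\{0,1\}$. For $\theta\le1$, the profile $t\equiv1$ gives $C_v=d+\theta A$. For any other such profile, let $i>q$ be the smallest lag with $t_i=0$. The lags $i-q,\dots,i-1$ each contribute one, so $C_v\ge d+q$. Hence $\theta_v=q/A$, which is smallest for $A=k-1$.

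Suppose that all responses are cdf-smooth and $\beta\ge2$. The profile equal to $1/\beta$ at the lags $q<i\le2q$ and to zero at larger lags has $C_v\le d+q\theta+q/\beta$. So $\theta_v\ge1-1/\beta$. Conversely, let $A\ge2q$ and $\theta=1-1/\beta\ge1/\beta$. Fix a profile and $i\le q$, and put $x=\min(t_{i+q},1/\beta)$. Lag $i+q$ is a parent of lag $i$. Together these two lags contribute at least
\[
\min\{1,\theta+1-\beta x\}+x\ge1.
\]
Summing over $i\le q$ gives $C_v\ge d+q$. Thus $\theta_v=1-1/\beta$ at the last node whenever $k\ge2q+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse. Wireless network information flow: a deterministic approach. \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{BBBW} J. Backhoff, D. Bartl, M. Beiglb\"ock and J. Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.} 32 (2022).
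\bibitem{BE} D. Bartl and S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270, version of May 2026.
\bibitem{BL} S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{Ch} P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. \emph{Ann. Statist.} 19 (1991).
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{FW} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64 (2002).
\bibitem{ISPH} N. J. Irons, M. Scetbon, S. Pal and Z. Harchaoui. Triangular flows for generative modeling: statistical consistency, smoothness classes, and fast rates. arXiv:2112.15595.
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory} 66 (2020).
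\bibitem{NWB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50 (2022).
\bibitem{ODM} G. Ostrovski, W. Dabney and R. Munos. Autoregressive quantile networks for generative modeling. arXiv:1806.05575.
\bibitem{PMK} S. Park, K.-S. Moon and H. Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
\bibitem{SZ} J. Schmidt-Hieber and P. Zamolodtchikov. Generative modelling via quantile regression. arXiv:2409.04231.
\bibitem{SAL} A. St\'ephanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.} 52 (2024).
\bibitem{TY} R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. Preprint, 2025.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
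\bibitem{WM} S. Wang and Y. Marzouk. On minimax density estimation via measure transport. Preprint, 2022.
\bibitem{Ya} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985).
\end{thebibliography}

\end{document}
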